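# Impact of Nonlinear Confirmation Bias on Competitive Information Spread: From One-Sided Moderation to Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the zero-sum game in which two information sources choose messages for a social network whose members discount a message at distance $a$ by a factor $\varphi(a)$. For linear $\varphi$, Mao, Akyol and Hovakimyan found a unique pure equilibrium, in which at most one source leaves its extreme. We treat nonincreasing Lipschitz $\varphi$, under a contraction condition on the dynamics. When messages must lie outside the range of innate opinions, some source uses its extreme with positive probability in every equilibrium of every network if and only if $|\varphi'(a)|\le\varphi(a)+\varphi(1-a)$ almost everywhere. For piecewise linear $\varphi$ that is not a positive constant on $[1/2,1]$, any violation of this inequality destroys pure equilibria on some networks. In the same class, violation together with non-concavity is necessary and sufficient for *universality*: on strategy intervals of a fixed small length, networks with arbitrarily weak exposure to the sources approximate every continuous zero-sum game, up to a positive affine change of payoff. When messages are unrestricted and $\varphi$ has any shape with a confidence bound $R<1/4$, every pair of message distributions is within Wasserstein distance $7R$ of all the equilibria of some network. An exactly solved four-person example illustrates the results.

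## I. Introduction

Most models of opinion formation descend from the averaging rule of DeGroot [1]. Friedkin and Johnsen [2] anchored each individual to an innate opinion, and Hegselmann and Krause [3] let individuals ignore opinions beyond a confidence bound. The latter mechanism is a form of confirmation bias (CB), the tendency to give more weight to information that agrees with one's beliefs [4]. Mao, Bolouki and Akyol [5] combined these ingredients. In their model, trust between individuals is fixed, while the weight of an information source decreases with its distance from the listener.

Competition for influence has been studied from several angles. Dhamal et al. [6] considered camps that allocate budgets. Grabisch et al. [7] considered persuaders that choose whom to target, and observed that the existence of a pure equilibrium depends on the network. Wu et al. [8] analyzed exaggeration in a potential game among influencers. Gallo and Langtry [9] showed that CB pushes audience-seeking fringe media outward, and Amini et al. [10] modeled the use of misinformation as a zero-sum game. Grünter et al. [11] treated a nonlinear bias with a single recommender.

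The closest work is that of Mao, Akyol and Hovakimyan [12]. Two opposed sources choose their messages in the model of [5]. An extreme message pulls further, but a moderate one receives more weight. For the linear weight $\beta-\gamma a$ with $\beta\ge\gamma$, and a payoff weighted by eigenvector centrality, they obtained a unique pure equilibrium in which at most one source moderates. They adopted this bias as a tractable substitute for bounded confidence. This leaves open whether their conclusions describe CB in general or only the substitute. To our knowledge, no corresponding characterization is known for nonlinear bias.

In this paper, we show that one-sided moderation is equivalent to a single inequality on the bias function. We then determine what happens when the inequality fails, for piecewise linear bias that is not a positive constant on $[1/2,1]$. Pure equilibria can disappear. If the bias is also non-concave, networks approximate every continuous zero-sum game, up to rescaling, on strategy intervals whose length depends only on the bias. For the weight $\max\{\beta-\gamma a,0\}$, this happens exactly when the ratio $\gamma/\beta$ exceeds one. If messages are unrestricted, every Lipschitz bias with confidence bound $R<1/4$ admits arbitrary equilibrium distributions, up to an error $7R$. Throughout, opinions converge to a unique steady state for each pair of messages.

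These results are analogous to the Sonnenschein–Mantel–Debreu theorem on aggregate excess demand [13]. Their proofs use the Hahn–Banach approach to universal approximation, familiar from Cybenko [14]. The difficulty here is that social weights are nonnegative, so the response of one individual cannot be subtracted from that of another.

Section II introduces the dynamics and Section III the game. Section IV treats moderation and pure equilibria, and Section V treats universality. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. For a finite signed measure $\Lambda$, we put $\Lambda(F)=\int F\,d\Lambda$. A function of $(g,h)$ is *separable* if it is a function of $g$ plus a function of $h$. The distance between two pairs of distributions on $[0,1]$ is the larger of the two 1-Wasserstein distances.

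A *corner* of a piecewise linear function $\varphi$ is a point $r\in(0,1)$ where the one-sided derivatives differ. It is convex if $\varphi'_+(r)>\varphi'_-(r)$, and concave otherwise.

### B. Opinion Dynamics

Following [5], [12], the opinions $x_i(k)\in[0,1]$ of $n$ individuals evolve by

$$x_i(k+1)=\alpha_i(k)s_i+\sum_j w_{ij}x_j(k)+\beta_i\varphi(|x_i(k)-h|)\,h+\beta_i\varphi(|x_i(k)-g|)\,g. \tag{1}$$

The ingredients are as follows.

1. $s_i\in[0,1]$ is an innate opinion. We put $\underline s=\min_i s_i$ and $\overline s=\max_i s_i$.
2. $W=[w_{ij}]$ is nonnegative, with zero diagonal and row sums $d_i<1$.
3. $g,h\in[0,1]$ are the messages of the two sources, called Georgia and Hank as in [12].
4. $\beta_i\ge0$ is the *exposure* of individual $i$. We write $\boldsymbol\beta=(\beta_i)$.
5. The *bias* $\varphi:[0,1]\to[0,1]$ is nonincreasing and Lipschitz, with $\varphi(0)=1$. Its least Lipschitz constant is $L$. It has *confidence bound* $R$ if its first zero is $R<1$. We extend $\varphi$ continuously to $\mathbb R$ by constants.
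6. $\alpha_i(k)$ makes the weights in (1) sum to one.

The model of [12] has $\beta_i=\beta$ and $\varphi(a)=1-(\gamma/\beta)a$. We always impose the following row-wise form of its condition on the weights.

**Assumption 1.** The *exposure level* $\theta$ satisfies

$$\theta\triangleq\max_i\frac{\beta_i}{1-d_i}\le\frac1{\max\{2,4L\}}. \tag{2}$$

Define the *pull* of the sources on an individual with opinion $x$ and innate opinion $s$ by

$$p_{x,s}(g,h)=\varphi(|h-x|)(h-s)+\varphi(|g-x|)(g-s). \tag{3}$$

Then (1) reads $x(k+1)=T(x(k))$, where

$$T_i(x)=s_i+\sum_j w_{ij}(x_j-s_i)+\beta_i\,p_{x_i,s_i}(g,h). \tag{4}$$

Let $M=(I-W)^{-1}$. The *baseline* $y=M\operatorname{diag}(1-d_i)\,s$ is the steady state without sources. The next result is the contraction argument of [5] in a different norm; see Appendix B.

**Theorem 1.** From every initial state, (1) converges to a unique steady state $x^*(g,h)$. It is Lipschitz in $(g,h)$ and jointly continuous in $(g,h,W,\boldsymbol\beta)$. If $g\le\underline s$ and $h\ge\overline s$, then $x^*\in[g,h]^n$ and $|x_i^*-y_i|\le\theta$ for all $i$.

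## III. Problem Formulation

A *network* consists of $(W,s,\boldsymbol\beta)$ and payoff weights $c\ge0$ with $c^\top\boldsymbol\beta>0$. Hank maximizes, and Georgia minimizes,

$$f(g,h)=c^\top x^*(g,h). \tag{5}$$

Except in Section V-B, we use the strategy sets of [12]:

$$g\in[0,\underline s],\qquad h\in[\overline s,1]. \tag{6}$$

A mixed equilibrium is a pair $(\mu,\nu)$ of distributions of $g$ and $h$. One exists because $f$ is continuous [15]. We fix the bias, let the network vary, and ask:

- **Q1:** For which biases does at most one source moderate?
- **Q2:** When does a pure equilibrium exist, and which source remains extreme?
- **Q3:** When these properties fail, does the model restrict equilibrium behavior at all?

The answers depend on the *margin*

$$\eta\triangleq\operatorname*{ess\,inf}_{0<a<1}\big[\varphi(a)+\varphi(1-a)-|\varphi'(a)|\big]. \tag{7}$$

## IV. Nash Equilibrium

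### A. One-Sided Moderation

The following theorem answers Q1. It is proved in Appendix C.

**Theorem 2.**

1. If $\eta\ge0$, every equilibrium of every network satisfies $\mu(\{0\})+\nu(\{1\})>0$. In particular, every pure equilibrium has $g=0$ or $h=1$.
2. If $\eta<0$, there are networks with arbitrarily small $\theta$ in which both $g=0$ and $h=1$ are strictly dominated.

**Remark 1.** When $\eta\ge0$, shifting both messages to the right by the same amount raises the payoff. So if both sources have room to move outward, one of them gains by doing so. This idea extends the inequality between partial derivatives in [12, Lemma 3].

### B. Existence of Pure Equilibria

Let $\pi=M^\top c$, and define

$$Z(x,s)=\Big(s-\tfrac12\Big)\big[\varphi(x)+\varphi(1-x)-\eta\big]+\tfrac12\big[\varphi(1-x)-\varphi(x)\big],\qquad \zeta=\sum_i\pi_i\beta_iZ(y_i,s_i). \tag{8}$$

The number $\zeta$ measures how far the public leans toward Hank. Indeed, $Z(x,s)\ge0$ when $x,s\ge1/2$, and $Z(x,s)\le0$ when $x,s\le1/2$.

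**Theorem 3.** Let $\eta>0$ and $\theta\le\eta/16$. If $\zeta\ge0$, then $h=1$ is strictly dominant. If $\zeta\le0$, then $g=0$ is strictly dominant. In either case a pure equilibrium exists.

The proof is in Appendix D. For the converse we use the following assumption, which is imposed only where stated.

**Assumption 2.** The bias is piecewise linear with finitely many pieces, and it is not equal to a positive constant on $[1/2,1]$.

**Theorem 4.** Under Assumption 2, if $\eta<0$, there are networks with arbitrarily small $\theta$ that have no pure equilibrium.

The proof is in Appendix E.

## V. Impact of Bias Shape and Confidence Bounds

### A. Universality

For $0<\delta<1/2$, let $Q_\delta=[0,\delta]\times[1-\delta,1]$. This is the whole strategy space (6) when $\underline s=\delta$ and $\overline s=1-\delta$.

**Definition 1.** The bias is *$\delta$-universal* if the following holds for every continuous $\Psi:Q_\delta\to\mathbb R$ and all $\varepsilon,\theta_0>0$. There are a network with $\underline s=\delta$, $\overline s=1-\delta$ and $\theta<\theta_0$, and constants $\kappa_1>0$ and $\kappa_2$, such that

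$$\max_{Q_\delta}|\kappa_1f+\kappa_2-\Psi|<\varepsilon .$$

Our main result answers Q3. Its proof is in Appendix F.

**Theorem 5.** Let Assumption 2 hold. If $\eta<0$ and $\varphi$ is not concave on $[0,1]$, then $\varphi$ is $\delta$-universal for all $\delta$ below a positive number depending only on $\varphi$. Otherwise, $\varphi$ is not $\delta$-universal for any $\delta$.

Combining this with Lemma 3 in Appendix A gives the following.

**Corollary 1.** Let $\varphi$ be $\delta$-universal. For all distributions $\mu$ on $[0,\delta]$ and $\nu$ on $[1-\delta,1]$, and every $\varepsilon>0$, there are networks with arbitrarily small $\theta$ all of whose equilibria are within $\varepsilon$ of $(\mu,\nu)$.

Now let $\varphi(a)=(1-(\gamma/\beta)a)_+$. If $\gamma\le\beta$, then $\eta=2(1-\gamma/\beta)$. If $\gamma>\beta$, then letting $a\to0$ in (7) gives $\eta<0$, and $\varphi$ has a convex corner. The hypothesis $\beta\ge\gamma$ of [12] therefore marks a sharp transition.

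**Corollary 2.** For this bias:

1. If $\gamma/\beta\le1$, some source uses its extreme with positive probability in every equilibrium of every network.
2. If $\gamma/\beta<1$ and $\theta\le(1-\gamma/\beta)/8$, some source has its extreme as a strictly dominant strategy.
3. If $\gamma/\beta>1$, the bias is $\delta$-universal for all sufficiently small $\delta$.

Under Assumption 2, the results can be summarized as follows.

| Bias | Both extremes can be abandoned | Pure equilibrium at small $\theta$ | Universal |
|---|---|---|---|
| $\eta>0$ | no | always | no |
| $\eta=0$ | no | not decided here | no |
| $\eta<0$, concave | yes | not always | no |
| $\eta<0$, not concave | yes | not always | yes |

### B. Unrestricted Messages

Theorem 5 uses a corner of the bias and short strategy intervals. Under bounded confidence with $R<1/4$, neither is needed once (6) is dropped. In the *unrestricted game*, both sources choose from $[0,1]$. For a positive integer $\ell<1/(4R)$, put

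$$K_G=\bigcup_{j=0}^{\ell-1}\Big[\frac j\ell+R,\ \frac{2j+1}{2\ell}-R\Big],\qquad K_H=K_G+\frac1{2\ell}. \tag{9}$$

For $\ell=1$, these sets are $[R,\frac12-R]$ and $[\frac12+R,1-R]$.

**Theorem 6.** Let $\varphi$ be any bias with confidence bound $R<1/4$.

1. For all distributions $\mu$ on $K_G$ and $\nu$ on $K_H$, and every $\varepsilon>0$, there are networks with arbitrarily small $\theta$ for which all equilibria of the unrestricted game are within $\varepsilon$ of $(\mu,\nu)$.
2. For arbitrary distributions $\mu,\nu$ on $[0,1]$, the same holds with $\varepsilon=7R$.

The proof is in Appendix G. For small $R$, the sources may thus polarize, meet near the center, randomize across the whole spectrum, or exchange sides.

**Remark 2.** By Lemma 2, the networks in Theorems 2(2), 4, 5 and 6 can be taken strongly connected, with $f$ equal to the average opinion. In addition, one can require either a common exposure $\beta_i=\beta$, or that $c$ be the eigenvector centrality used in [12]. We do not claim both at once, nor the column-sum bound assumed in [12]. The exposures are chosen together with the network.

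**Remark 3.** The rescaling in Definition 1 is necessary. For $c^\top\mathbf 1=1$, formula (13) below shows that on (6) the payoff is within $L\theta^2$ of a separable function. Universality therefore concerns where the exact equilibria lie. At weak exposure, the gain from randomizing is small.

## VI. Numerical Results

All values in this section come from closed-form calculations.

### A. Margins

For $\varphi(a)=e^{-\lambda a}$, we have $\eta\ge0$ exactly when $\lambda\le1+e^{-\lambda}$, that is, $\lambda\le1.278\ldots$

For $\varphi(a)=\min\{1,(1-a)/(1-r)\}$ with $0<r<1$, letting $a\to1$ gives $\eta<0$. This concave bias can destroy pure equilibria, but it is not universal.

### B. Neutral Innate Opinions

Let $s_i=1/2$ for all $i$, and let $a^*$ maximize $a\varphi(a)$ on $[0,1/2]$. If $h=1/2+a^*$, then $T(\mathbf 1/2)\ge\mathbf 1/2$ for every $g\le1/2$. Since $T$ is monotone on $[g,h]^n$, we get $x^*\ge\mathbf 1/2$. By symmetry, $(1/2-a^*,1/2+a^*)$ is an equilibrium on every network.

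For the bias of Corollary 2, $a^*=\min\{1,\beta/\gamma\}/2$. Both sources therefore moderate as soon as $\gamma>\beta$.

### C. Matching Pennies with Four Individuals

Take $\varphi(a)=(1-a/0.4)_+$ and $\beta_i=0.05$, with

$$s=(0.9,\,0.7,\,0.1,\,0.45),\qquad c=(313,\,936,\,316,\,918).$$

The only link is $w_{23}=1/4$. Put $X(a)=a(0.4-a)_+/(8-a)$. Then

$$x_1^*=0.9+X(h-0.9),\qquad x_3^*=0.1-X(0.1-g),\qquad x_4^*=0.45-X(0.45-g),$$

$$x_2^*=e+\frac{(h-0.7)(e+0.4-h)_+}{8.7-h},\qquad e=0.525+\frac{x_3^*}4 .$$

Let $z\in(0,1)$ be the relative position of a message in its strategy interval. We compare each term of $f$ with its chord over that interval.

- In $h$, the term $313x_1^*$ is at most $0.40z(1-z)$ above its chord, while $936x_2^*$ is at least $0.47z(1-z)$ below its chord.
- In $g$, the sum $936x_2^*+316x_3^*$ is at most $0.74z(1-z)$ below its chord, while $918x_4^*$ is at least $1.4z(1-z)$ above its chord.

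Every interior message is therefore strictly dominated by a mixture of endpoints. At the endpoints,

$$f(0,1)=f(0.1,0.9)=f(0,0.9)+\tfrac9{790}=f(0.1,1)+\tfrac9{790}.$$

This is matching pennies. In the unique equilibrium, each source tosses a fair coin between its extreme message and its most moderate one.

## VII. Conclusion

We have shown that one-sided moderation holds on all networks exactly when $|\varphi'(a)|\le\varphi(a)+\varphi(1-a)$ almost everywhere. Under Assumption 2, a non-concave bias that violates this inequality makes the game universal. With unrestricted messages, a confidence bound $R<1/4$ permits any equilibrium behavior up to an error $7R$. In these regimes, predictions about the sources require assumptions on the network as well as on the bias.

Three questions remain open:

- Which smooth biases are universal under (6)?
- Do pure equilibria always exist at weak exposure when $\eta=0$?
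- How many individuals are needed to approximate a given game? Our duality proof gives no bound.

## Appendix A: Auxiliary Results

Fix $\iota\in[0,1/2)$ and $\theta_0>0$, with $\theta_0$ at most the bound in (2). Fix also a product $Q$ of two compact subsets of $[0,1]$. Consider networks with innate opinions in $[\iota,1-\iota]$ and $\theta<\theta_0$. Let $\mathcal C$ be the closure in $C(Q)$ of their payoffs plus constants.

Taking disjoint unions and rescaling $c$ shows that $\mathcal C$ is a convex cone. Let $\mathcal C^*$ be the set of signed measures on $Q$ that are nonnegative on $\mathcal C$. By the Hahn–Banach and Riesz theorems, $\mathcal C=C(Q)$ if $\mathcal C^*=\{0\}$.

The *anchors* are two individuals with innate opinions $\iota$ and $1-\iota$, who have zero exposure and listen to nobody. Let $y\in(\iota,1-\iota)$ and $s\in[\iota,1-\iota]$. A *$(y,s)$-probe* has innate opinion $s$ and listens to the anchors, with total weight below one, so that her baseline is $y$. If her exposure is a small $t>0$, her steady state satisfies

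$$x=y+t\,p_{x,s}=y+t\,p_{y,s}+O(t^2) \tag{10}$$

uniformly in $(g,h)$. Hence $p_{y,s}\in\mathcal C$.

Call a signed measure on $Q$ *balanced* if both its marginals vanish. A balanced measure annihilates all bounded separable Borel functions. We will verify the following property in two settings.

**(P)** Every signed measure $\Lambda$ on $Q$ with $\Lambda(1)=0$ and $\Lambda(p_{y,s})\ge0$ for all probes is balanced.

**Lemma 1.** Assume (P). Let $\Lambda\in\mathcal C^*$ and $s\in[\iota,1-\iota]$. Then $\Lambda$ is balanced, and $E(y)=\Lambda(p_{y,s}^2)$ is nondecreasing on $(\iota,1-\iota)$. If $E$ is constant on an interval, then the measure $(\partial_yp_{y,s})\Lambda$ is balanced for almost every $y$ in that interval.

*Proof.* The cone contains all constants and the pulls of all probes, so $\Lambda$ is balanced.

By Fubini's theorem, for almost every $y$ the derivative $p'=\partial_yp_{y,s}$ exists $|\Lambda|$-almost everywhere. Fix such a $y$ and write $p=p_{y,s}$. Dominated convergence gives $E'(y)=2\Lambda(pp')$. It also gives $\Lambda(p')=0$, since every pull is separable.

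For a probe as in (10),

$$\frac{x-y-tp}{t^2}=\frac{p_{x,s}-p_{y,s}}t\longrightarrow p'p$$

boundedly and $|\Lambda|$-almost everywhere as $t\to0$. Since $\Lambda(x)\ge0$ and $\Lambda(y+tp)=0$, we get $\Lambda(pp')\ge0$. The Lipschitz function $E$ is therefore nondecreasing.

Suppose now that $\Lambda(pp')=0$. Take any second probe, with baseline $\hat y$, pull $\hat p$ at that baseline, exposure $\sigma t$ and steady state $\hat x$. Let the first probe listen to her with a small fixed weight $w>0$. Adjust the anchor weights to keep the baseline $y$, which is possible because $y$ is interior. Then $x=y+w(\hat x-\hat y)+tp_{x,s}$, so

$$x-(y+tp+w\sigma t\hat p)=O(\sigma^2t^2)+t\,(p_{x,s}-p_{y,s}). \tag{11}$$

The expression in parentheses on the left is separable, and $(x-y)/t\to p+w\sigma\hat p$. Put all payoff weight on the first probe. For a constant $C$ independent of $\sigma$, we obtain

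$$0\le\limsup_{t\to0}\frac{\Lambda(x)}{t^2}\le C\sigma^2+\Lambda\big(p'(p+w\sigma\hat p)\big)=C\sigma^2+w\sigma\Lambda(p'\hat p).$$

Dividing by $\sigma$ and letting $\sigma\to0$ gives $\Lambda(p'\hat p)\ge0$. Now apply (P) to the measure $p'\Lambda$. ∎

**Lemma 2.** The payoff of any network in the class above is, up to positive affine changes, a uniform limit on $[0,1]^2$ of average opinions of strongly connected networks with $\underline s=\iota$, $\overline s=1-\iota$ and $\theta<\theta_0$. These networks can be chosen with a common exposure. Alternatively, they can be chosen with $\mathbf 1$ as the left Perron vector of $W$.

*Proof.* Normalize $c^\top\mathbf 1=1$ and add the anchors. Add many unexposed individuals with innate opinion $1/2$, each giving weight $c_j/2$ to individual $j$. Their opinion is $1/4+f/2$, and the average opinion tends to this function as their number grows.

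Next, slightly increase all zero exposures and all zero off-diagonal weights. By Theorem 1, the average changes arbitrarily little.

Finally, choose numbers $\tau_i\in(0,1)$ and replace each individual $i$ by two twins. Each twin has innate opinion $s_i$ and exposure $\tau_i\beta_i$. She gives weight $1-\tau_i$ to the other twin, and weight $\tau_iw_{ij}/2$ to each twin of $j$. By (4), both twins have steady state $x_i^*$. The exposure level is unchanged.

For a small $\epsilon>0$, the choice $\tau_i=\epsilon/\beta_i$ equalizes the exposures. The choice $\tau=\epsilon M^\top\mathbf 1$ makes every column sum equal to $1-\epsilon$. ∎

We use the standard fact that, when continuous payoffs converge uniformly, weak limits of equilibria are equilibria. By compactness, the property that all equilibria lie at distance less than $\varepsilon$ from a given pair is then open in the uniform norm. Games with prescribed solutions go back to [16], and the following simple version suffices.

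**Lemma 3.** Let both factors of $Q$ be finite unions of nondegenerate intervals. For every pair $(\mu,\nu)$ of distributions on them and every $\varepsilon>0$, some continuous game on $Q$ has all its equilibria at distance less than $\varepsilon$ from $(\mu,\nu)$.

*Proof.* By approximation, assume that $\mu$ and $\nu$ are uniform on distinct points $g_1,\dots,g_N$ and $h_1,\dots,h_N$, with $N\ge2$. Let $a_j$ be tent functions of height one, with peaks at $g_j$ and disjoint supports. Define $b_j$ likewise at $h_j$, and put

$$\Psi(g,h)=\sum_j\big[a_j(g)b_j(h)+b_j(h)-a_j(g)\big].$$

Against $\nu$, the payoff is at least $1/N$, with equality only at the $g_j$. Against $\mu$, it is at most $1/N$, with equality only at the $h_j$. Optimal strategies are therefore supported on these points. There $\Psi$ is the identity matrix, whose unique equilibrium is uniform. ∎

**Lemma 4.** Let $\varphi$ be piecewise linear with $\eta<0$. There are finitely many *reference pairs* $(y,s)\in(0,1)^2$, with neither $y$ nor $1-y$ a corner, such that the origin is interior to the convex hull of their gradients

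$$(A,B)=\nabla p_{y,s}(0,1)=\big(\varphi(y)+s\varphi'(y),\ \varphi(1-y)+(1-s)\varphi'(1-y)\big). \tag{12}$$

*Proof.* Replacing $(y,s)$ by $(1-y,1-s)$ exchanges $A$ and $B$. Since $\eta<0$, we have $A+B<0$ on an open set of pairs with $s$ near one.

Suppose that $A+B\le0$ for all pairs. At $s=y$, the sum $A+B$ is the derivative of $y\varphi(y)-(1-y)\varphi(1-y)$, so its integral over $[0,1]$ is $2\varphi(1)\ge0$. It must therefore vanish at $s=y$ for almost every $y$. Being affine and nonpositive in $s$, it then vanishes for all $s$. This contradicts the previous paragraph, so $A+B$ takes both signs.

Moreover, $A-B$ is nonconstant in $s$ whenever $\varphi'(y)\neq0$. The cone generated by the vectors (12) thus contains $\pm(1,1)$ and vectors on both sides of the diagonal. Hence finitely many of them positively span $\mathbb R^2$. ∎

## Appendix B: Proof of Theorem 1

By (2), $\alpha_i\ge1-d_i-2\beta_i\ge0$, so (1) is a convex combination. Hence $T$ preserves $[0,1]^n$, and under (6) it preserves $[g,h]^n$. Its Lipschitz constant in the maximum norm is at most

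$$\max_i(d_i+2L\beta_i)\le\max_i\frac{1+d_i}2<1 .$$

The contraction principle gives convergence, uniqueness and the stated dependence on parameters.

By (4), $x^*-y=M(\beta_ip_{x_i^*,s_i})_i$. In particular,

$$f=c^\top y+\sum_i\pi_i\beta_i\,p_{x_i^*,s_i}. \tag{13}$$

Since $\boldsymbol\beta\le\theta(I-W)\mathbf 1$ and $M\ge0$, we have $M\boldsymbol\beta\le\theta\mathbf 1$. Under (6), $|p_{x_i^*,s_i}|\le1$, so $|x_i^*-y_i|\le\theta$. ∎

We also record that, under (6), $p_{x,s_i}$ is nondecreasing and $L$-Lipschitz in $x\in[g,h]$.

## Appendix C: Proof of Theorem 2

*Part 1.* First, $\varphi(1/2)>0$. Otherwise (7) would give $-\varphi'\le\varphi$ almost everywhere on $[0,1/2]$, and hence $\varphi(1/2)\ge e^{-1/2}$. Put $\kappa=\varphi(1/2)\,c^\top\boldsymbol\beta>0$.

Let $t>0$, and let both $(g,h)$ and $(g+t,h+t)$ satisfy (6). We claim that

$$f(g+t,h+t)-f(g,h)\ge\kappa t\,(1-h+g). \tag{14}$$

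Define $\tilde T$ by replacing the pull in (4) with

$$\tilde p_{x,s}=\varphi(h-x)(h-s)-\varphi(x-g)(s-g).$$

Under (6), $\tilde T$ is a monotone contraction on $\mathbb R^n$. It agrees with $T$ on $[g,h]^n$, so it has the same fixed point.

Fix $x\in[g,h]$ and $s\in[\underline s,\overline s]$. For $0\le t'\le t$, put $a=h+t'-x$, $b=x-g-t'$ and $S=\varphi(a)+\varphi(b)$. Since $a+b\le1$, monotonicity of $\varphi$ and $\eta\ge0$ give

$$S\ge\max\{|\varphi'(a)|,\ |\varphi'(b)|,\ \varphi(1/2)\}$$

for almost every $t'$. Therefore

$$\frac{d}{dt'}\tilde p_{x,s}(g+t',h+t')=S-|\varphi'(a)|(h+t'-s)-|\varphi'(b)|(s-g-t')\ge\varphi(1/2)(1-h+g).$$

Apply $\tilde T$, with the shifted messages, to $x^*(g,h)$. The first step raises coordinate $i$ by at least $\beta_it\,\varphi(1/2)(1-h+g)$. By monotonicity, further steps do not lower it. This proves (14).

Suppose that an equilibrium has independent messages $G>0$ and $H<1$ almost surely. Neither source gains by moving outward, so

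$$\mathbb E\,\frac{f(G,\min\{H+t,1\})-f(\max\{G-t,0\},H)}t\le0 .$$

The quotient is uniformly bounded because $f$ is Lipschitz. By (14), its lower limit as $t\to0$ is at least $\kappa(1-H+G)>0$ almost surely. This contradicts Fatou's lemma.

*Part 2.* Choose a point of differentiability $a\in(0,1)$ with $\varphi(a)+\varphi(1-a)+\varphi'(a)<0$. Take $\iota=\delta$ small. Give unit payoff weights and exposure $t$ to the probes $(a,1-\delta)$ and $(1-a,\delta)$. By (10), $(f-1)/t$ converges uniformly on $Q_\delta$ to $F(h)-F(1-g)$, where

$$F(h)=\varphi(h-a)(h-1+\delta)+\varphi(h-1+a)(h-\delta).$$

For small $\delta$,

$$F(1-\delta)-F(1)=-\delta\big[\varphi(a)+\varphi(1-a)+\varphi'(a)\big]+o(\delta)>0 .$$

Fix such a $\delta$. For all small $t$, the message $1-\delta$ strictly dominates $h=1$, and the message $\delta$ strictly dominates $g=0$. ∎

## Appendix D: Proof of Theorem 3

Rewrite (8) as

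$$Z(x,s)=s\varphi(1-x)-(1-s)\varphi(x)+(\tfrac12-s)\eta .$$

Thus $Z$ is $L$-Lipschitz in $x$. Let $x,s\in[g,h]$ and $a=h-x\le1-x$. By (7), for almost every $h$,

$$\partial_hp_{x,s}\ge\varphi(a)-(1-s)\big[\varphi(a)+\varphi(1-a)-\eta\big]\ge Z(x,s)+\eta/2 . \tag{15}$$

Symmetrically, $\partial_gp_{x,s}\ge-Z(x,s)+\eta/2$.

Let $h<h'$, $x=x^*(g,h)$ and $x'=x^*(g,h')$. Subtracting the steady-state equations gives

$$(I-W-\Delta)(x'-x)=(h'-h)\,(\beta_ie_i)_i .$$

Here $\Delta$ is diagonal with $0\le\Delta_{ii}\le L\beta_i$, and $e_i$ is the difference quotient of $p_{x_i,s_i}(g,\cdot)$ between $h$ and $h'$. We have $e_i\ge-L$. By (15) and Theorem 1, also $e_i\ge Z(y_i,s_i)+\eta/2-L\theta$.

Put $q^\top=c^\top(I-W-\Delta)^{-1}$ and $m=\pi^\top\boldsymbol\beta>0$. Then $q^\top-\pi^\top=q^\top\Delta M\ge0$. Since $M\boldsymbol\beta\le\theta\mathbf 1$, we get $(q-\pi)^\top\boldsymbol\beta\le L\theta\,q^\top\boldsymbol\beta$. As $L\theta\le1/4$, this yields $(q-\pi)^\top\boldsymbol\beta\le\frac43L\theta m$. Therefore

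$$\frac{f(g,h')-f(g,h)}{h'-h}=\sum_iq_i\beta_ie_i\ge\zeta+m\Big(\frac\eta2-L\theta-\frac43L^2\theta\Big)>\zeta .$$

The last step uses $\theta\le\eta/16$ and $L\le2$, which follows from $\eta>0$.

By symmetry, every difference quotient of $f$ in $g$ exceeds $-\zeta$. This proves both dominance statements. A dominant strategy and a best response to it form a pure equilibrium. ∎

## Appendix E: Proof of Theorem 4

Suppose first that $\varphi$ is not concave. Apply Theorem 5, whose proof does not use Theorem 4, to a game whose pure min-max exceeds its pure max-min. This strict inequality survives uniform approximation.

Now let $\varphi$ be concave. An affine bias has $\eta=2\varphi(1)\ge0$, so $\varphi$ has a corner $r$. Near $r$, write $\varphi=\min\{\varphi_1,\varphi_2\}$ with affine branches and $J=\varphi_1'-\varphi_2'>0$. Concavity also gives $\varphi(1-r)>0$.

Take $\iota=\delta$ small, and give unit payoff weight to the probe $(r+\delta/2,\,1-\delta)$. At small exposure, her distance from Hank stays in $(1-r-2\delta,\,1-r)$, where $\varphi$ is affine. Her pull is thus $\max\{p^1,p^2\}$, where the polynomial $p^j$ uses $\varphi_j$ in Georgia's term. At her baseline, throughout $Q_\delta$,

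$$\nabla p^j=\big(\varphi(r)+\varphi_j',\ \varphi(1-r)\big)+O(\delta),\qquad p^1-p^2=J(g-\delta/2)(1-\delta-g).$$

Add a probe for each reference pair. Let $E^j$ be $p^j$ plus the weighted sum of their pulls, all taken at the baselines. By Lemma 4, we can choose their payoff weights, at least one and bounded as $\delta\to0$, so that $\nabla(E^1+E^2)$ vanishes at the center of $Q_\delta$.

For small $\delta$, it follows that

$$\partial_gE^1=J/2+O(\delta)>0,\qquad\partial_gE^2=-J/2+O(\delta)<0 .$$

Both $E^j$ are separable and have the same $h$-part. This part is a strictly concave quadratic, because some reference pair has $B<0$ and hence $\varphi'(1-y)<0$. Its maximum is at $h=1-\delta/2$.

Fix $\delta$ and give all probes exposure $t$. The first probe has steady state $\max\{x^1,x^2\}$, where $x^j$ solves her equation with pull $p^j$. Hence $f=\max\{f^1,f^2\}$, where the $f^j$ are smooth. For one common constant, $(f^j-\text{const})/t\to E^j$ in $C^1$ as $t\to0$.

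For small $t$, every best response of Hank is therefore interior. Also, $f^1$ increases in $g$, $f^2$ decreases in $g$, and they cross. So every best response of Georgia satisfies $f^1=f^2$.

At a pure equilibrium, both $f^1$ and $f^2$ would then have an interior maximum in $h$. This forces $\partial_hx^1=\partial_hx^2$. However, at a point where $x^1=x^2$,

$$\partial_hx^j=\frac{t\,\partial_hp^j}{1-t\,\partial_xp^j}.$$

The numerators are equal and positive, while the denominators differ. This is a contradiction. ∎

## Appendix F: Proof of Theorem 5

### Sufficiency

Let $\eta<0$, and let $r$ be a convex corner with jump $J=\varphi'_+(r)-\varphi'_-(r)>0$. Take $\iota=\delta$ and $Q=Q_\delta$. All constants $C$, and all requirements that $\delta$ be small, depend only on $\varphi$. By Lemma 2, it suffices to prove $\mathcal C^*=\{0\}$.

Use the coordinates $u=g$ and $v=1-h$ in $[0,\delta]$. Then

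$$p_{y,s}=\varphi(1-y-v)(1-s-v)-\varphi(y-u)(s-u). \tag{16}$$

**Step 1: Property (P) holds.** Let $\Lambda$ satisfy the hypotheses of (P). For $z\in[0,\delta]$, define

$$U(z)=\Lambda((u-z)_+),\qquad V(z)=\Lambda((v-z)_+),\qquad\omega=\int_0^\delta(|U|+|V|).$$

Note that $\Lambda((u-z)_+^2)=2\int_z^\delta U$, and likewise for $v$.

For a reference pair and small $\delta$, the pull (16) is a quadratic polynomial. Hence

$$0\le\Lambda(p_{y,s})=A\Lambda(u)-B\Lambda(v)+2|\varphi'(y)|\int_0^\delta U-2|\varphi'(1-y)|\int_0^\delta V. \tag{17}$$

By Lemma 4, these inequalities imply $|\Lambda(u)|+|\Lambda(v)|\le C\omega$.

Lemma 4 also gives a strictly positive combination of the vectors $(A,B)$ that vanishes. The same combination of (17) yields

$$\Gamma_1\int_0^\delta U\ge\Gamma_2\int_0^\delta V. \tag{18}$$

The constants $\Gamma_1,\Gamma_2$ depend only on $\varphi$. They are positive, because some reference pair has $A<0$ and some has $B<0$.

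Next use the probe $(r+z,1/2)$, with $0<z<\delta$. Hank's argument $1-r-z-v$ lies in an affine piece of $\varphi$, while

$$\varphi(r+z-u)=\varphi(r)+\varphi'_+(r)(z-u)+J(u-z)_+ .$$

The pull is therefore a separable quadratic with bounded coefficients, plus

$$-J(\tfrac12-z)(u-z)_++J(u-z)_+^2 .$$

Applying $\Lambda$ gives $0\le C\omega-J(\frac12-z)U(z)$, so $U(z)\le C\omega$. The mirror probe $(1-r-z,1/2)$ gives $V(z)\ge-C\omega$.

Combining these bounds with (18), we obtain

$$\Gamma_1\int U_-+\Gamma_2\int V_+\le\Gamma_1\int U_++\Gamma_2\int V_-\le C\delta\omega .$$

Thus $\omega\le C\delta\omega$, and $\omega=0$ for small $\delta$. The continuous functions $U$ and $V$ vanish, so both marginals vanish on $(0,\delta]$. Since $\Lambda(1)=0$, they vanish entirely.

**Step 2: The function $E$ of Lemma 1 is constant on $[r,r+\delta]$.** Let $\Lambda\in\mathcal C^*$ and $s=1/2$. Put

$$P=(\tfrac12-u)(\tfrac12-v),\qquad\Phi_y=\varphi(y-u)\varphi(1-y-v),\qquad D(y)=\Lambda(P\Phi_y).$$

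By (16), $p_{y,1/2}^2+2P\Phi_y$ is separable. Hence $E=-2D$, and $D$ is nonincreasing on $(\delta,1-\delta)$.

*Case A: $\varphi$ has a confidence bound $R$.* If $2\delta<1-R$, then $\Phi_y=0$ for $y$ near either end of $(\delta,1-\delta)$. By monotonicity, $D$ vanishes identically.

*Case B: $\varphi>0$ on $[0,1)$.* Call $y\in(\delta,1-\delta)$ *regular* if $\varphi$ is affine on $[y-\delta,y]$ and on $[1-y-\delta,1-y]$. For regular $y$, expanding the products gives

$$\Phi_y-\Phi_{1-y}=\tau(y)(u-v),\qquad\tau(y)=\varphi(y)\varphi'_-(1-y)-\varphi'_-(y)\varphi(1-y).$$

Hence

$$D(y)-D(1-y)=\tau(y)\,\Lambda\big(P\,(u-v)\big). \tag{19}$$

The left side is nonincreasing in $y$. We show that $\tau$ is not monotone on the regular points.

If $r'$ is any corner, with jump $J'=\varphi'_+(r')-\varphi'_-(r')$, then $r'$ and $r'+\delta$ are regular, and

$$\tau(r'+\delta)-\tau(r')=-J'\varphi(1-r')+O(\delta).$$

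So $\tau$ strictly decreases across $r$, and it strictly increases across any concave corner.

If there is no concave corner, then $\varphi$ is convex. By Assumption 2, it is then strictly decreasing in a neighborhood of $1/2$. On an interval of regular points in that neighborhood, $\tau'(y)=2\varphi'(y)\varphi'(1-y)>0$.

In either case $\tau$ is not monotone, so (19) forces $\Lambda(P(u-v))=0$. Thus $D(y)=D(1-y)$ at all regular points, and

$$D(r)\ge D(r+\delta)=D(1-r-\delta)\ge D(1-r)=D(r).$$

Therefore $D$, and with it $E$, is constant on $[r,r+\delta]$.

**Step 3: $\Lambda=0$.** By Lemma 1, the measure $(\partial_yp_{y,1/2})\Lambda$ is balanced at $y=r+z$ for almost every $z\in(0,\delta)$. With $b=-\varphi'_+(r)$, this derivative equals

$$(\tfrac12-u)\big(b+J\,1_{\{u>z\}}\big)$$

plus a function of $v$.

Let $\chi$ be continuous, and let $\lambda$ be the $u$-marginal of $\chi(v)\Lambda$. Since $\Lambda$ is itself balanced, $\lambda$ has total mass zero, and

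$$\int(\tfrac12-u)\big(b+J\,1_{\{u>z\}}\big)\,d\lambda(u)=0\quad\text{for almost every }z\in(0,\delta). \tag{20}$$

Comparing different values of $z$ shows that $\lambda$ vanishes on $(0,\delta)$. It therefore has some mass $\lambda_0$ at $\delta$ and mass $-\lambda_0$ at $0$. Equation (20) becomes

$$\lambda_0\big[J/2-\delta(b+J)\big]=0 .$$

For small $\delta$, this gives $\lambda=0$. Since $\chi$ was arbitrary, $\Lambda=0$.

### Necessity

If $\eta\ge0$, then (14) gives $f(\delta,1)\ge f(0,1-\delta)$ for every network with strategy space $Q_\delta$. This rules out universality.

Let $\varphi$ be concave, and define the linear functionals

$$\mathcal L_1F=F(0,1)-F(0,1-\delta),\qquad\mathcal L_2F=2F(0,1-\delta/2)-F(0,1)-F(0,1-\delta).$$

For $y,s\in[\delta,1-\delta]$, concavity gives

$$\mathcal L_2p_{y,s}\ge\frac\delta2\big[\varphi(1-\delta-y)-\varphi(1-y)\big]\ge0 .$$

If $\mathcal L_2p_{y,s}=0$, then $\varphi$ is constant on $[1-\delta-y,\,1-y]$. A concave nonincreasing bias can be constant only at the value one, so in that case $\mathcal L_1p_{y,s}=\delta>0$.

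By compactness, there are $K,\kappa>0$ such that $\mathcal L=\mathcal L_1+K\mathcal L_2$ satisfies $\mathcal Lp_{y,s}\ge\kappa$ on $[\delta,1-\delta]^2$. By (13) and Theorem 1,

$$\mathcal Lf\ge\pi^\top\boldsymbol\beta\,\big[\kappa-(2+4K)L\theta\big]\ge0$$

whenever $\theta$ is small. Such networks cannot approximate a function $\Psi$ with $\mathcal L\Psi<0$. ∎

## Appendix G: Proof of Theorem 6

Take $\iota=0$ and $Q=K_G\times K_H$. The two factors lie in $[R,1-R]$ and are at distance $2R$ from each other.

Put $\psi(a)=a\varphi(|a|)$. Let $\rho(y)=\operatorname{dist}(y,\mathbb Z/\ell)$ on $[0,1]$, and $\rho=0$ elsewhere. Define

$$F(h)=\int\psi(h-y)\rho(y)\,dy=\int_0^R\psi(a)\big[\rho(h-a)-\rho(h+a)\big]\,da .$$

The function $\rho$ is 1-Lipschitz, and $\psi>0$ on $(0,R)$. So $F$ is maximal exactly where $\rho$ has slope $-1$ throughout $[h-R,h+R]$, that is, on $K_H$. Likewise, $F$ is minimal exactly on $K_G$, with the opposite value. Moreover,

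$$\int_0^1p_{y,y}(g,h)\,\rho(y)\,dy=F(g)+F(h), \tag{21}$$

and this function vanishes on $Q$.

We will use the following fact twice. If a compactly supported measure has zero convolution with a nonzero, compactly supported continuous function, then the measure is zero. Indeed, both Fourier transforms are entire.

**Step 1: Property (P) holds.** Let $\Lambda$ satisfy the hypotheses of (P). The continuous function $y\mapsto\Lambda(p_{y,y})$ is nonnegative on $[0,1]$, and its integral against $\rho$ is zero by (21). It therefore vanishes on $[0,1]$. It also vanishes outside $[0,1]$, by the confidence bound.

Thus the sum of the two marginals of $\Lambda$ has zero convolution with $\psi$, and so it is zero. The marginals have disjoint supports, so both vanish.

**Step 2: $\mathcal C=C(Q)$.** Let $\Lambda\in\mathcal C^*$. On $Q$ we have $\varphi(|g-y|)\varphi(|h-y|)=0$ for every $y$. Hence $p_{y,0}^2$ is separable, and $E=0$ in Lemma 1.

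By that lemma, for every continuous $\chi$, the Lipschitz function

$$y\mapsto\Lambda\big(\chi(g)\,p_{y,0}\big)=\Lambda\big(\chi(g)\,h\,\varphi(|h-y|)\big)$$

has zero derivative almost everywhere in $(0,1)$. It vanishes outside $(0,1)$, so it vanishes identically. The $h$-marginal of $\chi(g)h\Lambda$ is therefore zero. Since $h>0$ on $K_H$ and $\chi$ is arbitrary, $\Lambda=0$.

**Step 3: Confining the sources to $Q$.** By Step 2 and Lemma 3, there is a network payoff $f_0$ whose restriction to $Q$ has all its equilibria at distance less than $\varepsilon$ from $(\mu,\nu)$. On $[0,1]^2$, put

$$f_N=f_0+N\big[F(g)+F(h)\big].$$

Let $(\mu_N,\nu_N)$ be any equilibrium of $f_N$. Since $f_0$ is bounded, $F$ is within $O(1/N)$ of its maximum on the support of $\nu_N$. Similarly, it is within $O(1/N)$ of its minimum on the support of $\mu_N$. Every weak limit as $N\to\infty$ is therefore supported on $Q$.

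For $h\in K_H$, the equilibrium condition and the maximality of $F(h)$ give $f_0(\mu_N,h)\le f_0(\mu_N,\nu_N)$. The corresponding inequality holds for Georgia. So every weak limit is an equilibrium of $f_0$ on $Q$. For some large $N$, all equilibria of $f_N$ are consequently at distance less than $\varepsilon$ from $(\mu,\nu)$.

By (10) and Riemann sums in (21), $f_N$ belongs to the cone $\mathcal C$ of the full square $[0,1]^2$. A sufficiently close network payoff proves Part 1.

For Part 2, let $\ell$ be the largest integer below $1/(4R)$, so that $1/\ell\le8R$. The sets $K_G$ and $K_H$ contain the points $(j+\frac14)/\ell$ and $(j+\frac34)/\ell$, respectively. Every point of $[0,1]$ is thus within $6R$ of each set. Move $\mu$ to $K_G$ and $\nu$ to $K_H$, and apply Part 1 with $\varepsilon=R$. ∎
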